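# Two Contrarians Make Exact Strategic Responses to a Linear Graph Neural Network Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier uses a social graph, one user's manipulation can prompt another's. Eilat et al. (2023) showed that, for linear graph neural networks, these responses end within $n$ rounds if all $n$ users want a positive label. We determine how far finite convergence extends when a few *contrarians* want a negative label. We consider one-hop SGC weights on unweighted graphs, exact myopic responses with boundary ties in the user's favor, and 2-norm costs that accumulate over rounds.

On undirected graphs, responses always stop if there is one contrarian. With two, it is undecidable whether they stop, even on a fixed graph with one rational feature per user. Moreover, no algorithm can guarantee long-run accuracy above $1/2+\varepsilon$, even when some threshold attains $1-\varepsilon$. On directed graphs, one contrarian suffices for both impossibility results. In both hard cases, predicting the outcome remains PSPACE-hard on instances that stop and need only polynomial precision.

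## 1 Introduction

People who are classified by a model have reason to change what the model sees. To learn well, a system must anticipate these changes. For an ordinary linear classifier this is easy, because each user decides alone whether crossing the boundary is worth its price.

A graph neural network (GNN) couples these decisions, since each prediction also depends on the user's neighbors. Eilat et al. (2023) model the resulting behavior as rounds of myopic best responses. They prove that every user moves at most once, so the outcome can be found by simulating $n$ rounds. Their learning method builds on this by unrolling the rounds into layers.

The proof uses the fact that everyone wants the same label, and this is not always so. Consider a platform that classifies accounts as commercial or personal. Most owners may want the commercial label for its visibility, while a few want to avoid its fees. Without a graph, these *contrarians* simply move once in the other direction. With a graph, they can undo their neighbors' efforts. Each user still has a finite budget, so one might expect a handful of contrarians to cause only a local delay.

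We find exactly how many contrarians finite convergence can tolerate. In the model of Sections 2 and 3.1, the answer is as follows.

| Contrarians | Undirected graphs | Directed graphs |
|---|---|---|
| 0 | stops within $n$ rounds (Eilat et al.) | stops within $n$ rounds (Eilat et al.) |
| 1 | **always stops** | **stopping is undecidable** |
| 2 | **stopping is undecidable** | **stopping is undecidable** |

In the undecidable cases, the labels of almost all users can depend on whether a program halts. We use this to show that no learning algorithm, regardless of running time, can guarantee noticeably better accuracy than a constant classifier.

The construction must overcome three features of the model. Influence along an undirected edge runs both ways. Every user moves in only one direction. Finally, an endless computation must be paid for from a finite budget. We let the contrarians emulate negative edge weights, and use these to build a symmetric system that carries its own geometrically decaying clock.

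### 1.1 Related work

**Strategic classification.** Hardt et al. (2016) formulated the standard model and proved NP-hardness for general costs. Users who prefer different labels were studied, with independent responses, by Sundaram et al. (2021) and Levanon & Rosenfeld (2022). We place their preferences in the graph model of Eilat et al. (2023), which is the closest work to ours. Hossain et al. (2024) couple users through externalities and obtain a unique, efficiently computable equilibrium under symmetry and convexity assumptions. Anagnostides et al. (2026) prove hardness of local optima and stable points in other strategic classification models. We know of no earlier convergence or undecidability theorem for graph-based responses with opposed preferences.

**Computation by dynamical systems.** Simulating machines by piecewise affine maps is classical (Koiran et al., 1994; Siegelmann & Sontag, 1995), and the encoding in Appendix A.1 is of this standard kind. Gamarnik & Katz (2010) use counter machines and a clock to show that stability of the Skorokhod problem is undecidable. Their matrix is asymmetric, which lets the clock ignore the computation. Symmetric Hopfield networks can simulate polynomial space (Orponen, 1996), and analog ones are universal given an external clock (Šíma et al., 2000). We borrow from these works the idea of using a clock to direct a symmetric network. Here the clock must itself consist of users who obey the response rule.

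## 2 Learning setup

There are $n$ users on an unweighted graph. User $i$ has features $x_i\in\mathbb R^\ell$ and a label $y_i\in\{\pm1\}$. Let $\mathrm{nei}[i]$ consist of $i$ and her in-neighbors, and put $n_i=|\mathrm{nei}[i]|$. An undirected edge is a pair of opposite directed edges.

**Graph-based classifiers.** We use the one-hop weights of simplified graph convolution (SGC; Wu et al., 2019):
$$\hat y_i=\operatorname{sign}(\theta^\top\phi_i+b),\qquad \phi_i=\sum_{j\in\mathrm{nei}[i]}\frac{x_j}{\sqrt{n_in_j}} .$$
A user is *accepted* if $\hat y_i=1$ and *rejected* otherwise. If $\theta=0$, nobody can affect a prediction. Otherwise we normalize $\|\theta\|_2=1$.

**Strategic inputs.** *Ordinary* users want to be accepted, and *contrarians* want to be rejected. The preferred label is worth 2, and changing $x$ to $x'$ costs $\|x-x'\|_2$. A user exactly on the boundary receives her preferred label, so that a cheapest successful move exists.

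## 3 Opposed preferences: model and analysis

### 3.1 Strategic responses

In each round, every user who lacks her preferred label finds the cheapest move that would obtain it if the others stayed still. She makes this move if its cost, together with all her past costs, is below 2. This is the accounting in Eq. (9) of Eilat et al. All moves in a round are simultaneous. The dynamics *stop* if there is a round in which nobody moves.

Define the *position*, *score* and *budget* of user $i$ by
$$\xi_i=\frac{\theta^\top x_i}{\sqrt{n_i}},\qquad s_i=\sum_{j\in\mathrm{nei}[i]}\xi_j+b\sqrt{n_i},\qquad B_i=\frac2{\sqrt{n_i}} .$$
Then $s_i=\sqrt{n_i}(\theta^\top\phi_i+b)$. Cheapest moves are parallel to $\theta$, so the rule takes a simple form:

> An ordinary user with $s_i<0$, or a contrarian with $s_i>0$, adds $-s_i$ to $\xi_i$, provided that her total movement stays below $B_i$.

From now on we measure moves in $\xi$. Ordinary users only move up, and contrarians only move down.

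### 3.2 Analysis

**Convergence.** An ordinary user whose score never decreases moves at most once. This is the argument of Eilat et al. (Proposition 1). It also shows that the dynamics stop whenever the contrarians make only finitely many moves.

A single contrarian already rules out any bound in terms of $n$. Take a path $c-i-j$ with contrarian $c$, positions $-1,1,-\delta$ for $0<\delta<1$, and $b=0$. Users $i$ and $c$ alternate moves of size $\delta$ for at least $1/\delta$ rounds. Nevertheless, finite convergence survives.

**Theorem 1.** *On an undirected graph with at most one contrarian, the dynamics stop for all features and all classifiers.*

*Proof.* Suppose they do not. Total movement is bounded, so all scores converge. A user who moves infinitely often has limiting score 0, because her moves have size $|s_i|$ and are summable.

The contrarian $c$ must move infinitely often. From her first move on we have $s_c\ge0$, since each of her moves cancels her current score and all other moves are upward. She moves again only if a neighbor raises her score. Hence some neighbor $i$ also moves infinitely often.

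Users outside $\mathrm{nei}[c]$ move at most once. Choose a time after all their moves, and after the first move of $c$, at which $i$ is about to move. At this time $s_c-s_i>0$. A later move by $c$ changes both scores equally. Any other later move is made by a neighbor of $c$, so it raises $s_c$ by its full size and $s_i$ by at most that much. Thus $s_c-s_i$ never decreases. This is impossible, since both scores tend to 0. ∎

For rational inputs, the outcome can therefore be computed by exact simulation with algebraic numbers.

**Undecidability.** Neither hypothesis of Theorem 1 can be dropped. Fix a counter machine whose set $W\subseteq\mathbb N$ of halting inputs is undecidable (Minsky, 1967).

**Theorem 2.** *For every $\varepsilon>0$ there is an undirected graph with two contrarians, and a computable map from $w\in\mathbb N$ to scalar features $x(w)\in\mathbb Q^n$, such that for $\theta=1$:*

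*(a) For every $|b|\le1/8$, the dynamics stop if and only if $w\in W$.*

*(b) For one fixed rational $b$, a fixed set of at least $(1-\varepsilon)n$ users is rejected forever if $w\notin W$. If $w\in W$, these users all move in the same round and remain accepted.*

*The same holds for a directed graph with one contrarian.*

The proof is constructive and appears in Appendix A. Eilat et al. show that $\Omega(n)$ users can move after $\Omega(n)$ rounds. With contrarians, the delay can be far longer.

**Corollary 1.** *On the graphs of Theorem 2, no computable function of $w$ bounds, for all $w\in W$, the round in which the users in (b) move.*

*Proof.* Simulating that many rounds would decide $W$. ∎

**Bounded precision.** Theorem 2 uses arbitrarily small moves, as any infinite run on a finite budget must. Prediction remains hard without them.

**Theorem 3.** *For scalar features and $(\theta,b)=(1,0)$, deciding whether a given user ends up accepted is PSPACE-hard on undirected graphs with two contrarians, and on directed graphs with one. This holds even when the dynamics stop and all features, in all rounds, are rationals of polynomial bit length.*

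The proof is in Appendix B.2.

## 4 Learning and optimization

Corollary 1 shows that no computable number of response layers always reproduces the outcome. A learner might still hope to find a good classifier by some other method. The next result excludes this, even with full access to the graph, features, preferences and labels.

**Theorem 4.** *Let $0<\varepsilon<1/4$. Each graph of Theorem 2 has fixed labels such that:*

*(a) For every $w$, some rational threshold classifier has accuracy at least $1-\varepsilon$ on $x(w)$ in all sufficiently late rounds.*

*(b) No algorithm outputs, for every $x(w)$, a rational pair $(\theta,b)$ whose accuracy exceeds $1/2+\varepsilon$ in infinitely many rounds.*

Here a run that stops keeps its final predictions in all later rounds. The proof is in Appendix B.1.

The constant $1/2$ is optimal, because predicting the majority label attains it. The numbers of contrarians are also optimal. With fewer, every run stops, and a learner can enumerate and evaluate rational classifiers until it finds the one promised in (a).

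## 5 Discussion

Agreement among users is what makes graph-based responses predictable. For SGC, finite convergence tolerates exactly one exception on undirected graphs, and none on directed graphs.

Our results concern worst-case instances of the exact model, and the constructions use precisely chosen features. Requiring users to overshoot the boundary by a fixed tolerance forces every run to stop, since each move then has a minimum cost. Theorem 1, in turn, needs accumulating costs: if past costs are forgotten, the three-user example runs forever. It remains open whether the outcome with one contrarian on an undirected graph can be computed in polynomial time.

## Appendix A: Analysis

We pass from a counter machine to a cyclic circuit (A.1), then to a symmetric iteration (A.2) with integer weights (A.3), and finally to users on a graph (A.4 and A.5).

Vector inequalities, minima and $(\cdot)_+=\max(\cdot,0)$ are coordinatewise. Put
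$$\gamma=\frac{\sqrt5-1}2,\qquad R=\mathbb Z[\gamma].$$
Since $1-\gamma=\gamma^2$ and $\gamma^{-1}=1+\gamma$, the ring $R$ is closed under division by $\gamma$ and by $1-\gamma$.

### A.1 A cyclic circuit

The circuit has three layers of units, indexed modulo 3. At time $t\equiv k$, a vector $z(t)$ occupies layer $k$, and
$$z(t+1)=(P_kz(t)+d_k)_+ .$$
Let $t^*=3T+1$ if the machine halts on $w$ after $T$ steps, and let $t^*=\infty$ otherwise.

**Lemma 1.** *There are matrices $P_k$ and vectors $d_k$ over $R$, a positive integer $H$, and a unit $a$ in layer 1, all independent of $w$, with the following property. From $w$ one can compute $z(0)$ over $R$ such that, for all $t<t^*$ with $t\equiv k$,*
$$0\le z(t)\le\gamma^2H,\qquad P_{k-1}^\top z(t)\le0. \tag{1}$$
*If $t^*<\infty$, then $0\le z(t^*)\le2H$ and $z_a(t^*)=2H$.*

The second inequality in (1) will prevent signals from traveling backward.

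*Proof.* Describe the machine by transitions. Each transition $e$ has a source state, a target state, and a change $\Delta_{er}\in\{-1,0,1\}$ for each counter $r$. It may also have a guard requiring one counter to be zero, or to be positive. Exactly one transition is enabled in each non-halting configuration, and counters never become negative.

Layer 0 holds an indicator $\chi_s$ for each state $s$, and a value $p_r=\gamma^{\text{counter }r}$ for each counter. Layer 1 copies these and computes
$$\zeta_r=(\gamma^{-2}(p_r-\gamma))_+,$$
which is 1 if counter $r$ is zero and 0 otherwise.

For a transition $e$ with source $s$, let $\rho_e$ be $\chi_s$, $\chi_s+\zeta_r-1$ or $\chi_s-\zeta_r$, according as its guard is absent, "zero" or "positive". Then $\rho_e=1$ if $e$ is enabled, and $\rho_e\le0$ otherwise. Layer 2 holds $(\rho_e)_+$ and $(p_r+\rho_e-1)_+$ for all $e$ and $r$. The next configuration is linear in these values:
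$$\chi_s=\sum_{e\text{ with target }s}(\rho_e)_+,\qquad p_r^{\rm new}=\sum_e\gamma^{\Delta_{er}}(p_r+\rho_e-1)_+ .$$
All these units lie in $[0,1]$ up to time $t^*$. Let $m_0$ bound their number per layer, and let $p_0$ bound their weights in absolute value.

Choose an integer $\Gamma\ge1$ with $\gamma(\gamma^2\Gamma-\gamma m_0)\ge m_0p_0$, and an integer $H\ge\Gamma/\gamma^2$. Add to layer 1 an *alarm* $a$ that computes $2H\chi_{\rm halt}$. It is zero before time $t^*$. Add to every layer a *brake*, with bias $\Gamma$ and weight $-\gamma$ from every unit of the previous layer, including its brake. Start the brake of layer 0 at $\Gamma$.

Up to time $t^*$, every brake value is at most $\Gamma$ and at least $\Gamma-\gamma(\Gamma+m_0)=\gamma^2\Gamma-\gamma m_0$. Hence, for $t<t^*$, every entry of $P_{k-1}^\top z(t)$ is at most
$$m_0p_0-\gamma(\gamma^2\Gamma-\gamma m_0)\le0 .$$
The remaining claims follow from the choice of $H$. ∎

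### A.2 A symmetric iteration with its own clock

**Lemma 2.** *There is a symmetric matrix $N$ over $R$, independent of $w$, and a vector $\psi(0)$ over $R$, computable from $w$, such that the iteration*
$$\psi(t+1)=\min\{\psi(t),N\psi(t)\} \tag{2}$$
*has the following properties. For $t<t^*$, we have $0<\psi(t)\le H$ and $\psi(t+1)\ne\psi(t)$. If $t^*<\infty$, then $|\psi(t^*)|\le H$ and $\psi_a(t^*)<0$.*

*Proof.* **The clock.** For $l\in\{0,1,2\}$, let $v_l(t)=\gamma^{\lceil(t-l)/3\rceil}$. This sequence drops from $\gamma^q$ to $\gamma^{q+1}$ between times $3q+l$ and $3q+l+1$, and is otherwise constant.

Call a sequence $f$ *$\gamma$-periodic* if $f(t+3)=\gamma f(t)$ for all $t\ge0$. Every such sequence satisfies
$$f(t)=\sum_{l=0}^2\frac{f(l)-f(l+1)}{1-\gamma}\,v_l(t), \tag{3}$$
because both sides have the same increments and tend to 0.

The coordinates of $\psi$ are the units of the circuit and three clock coordinates. Define a baseline $\bar\psi(t)$ that equals $Hv_j(t)$ on each unit of layer $j$, and $v_l(t)$ on clock $l$. We will arrange that, for $t=3q+k\le t^*$ with $k\in\{0,1,2\}$,
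$$\psi(t)=\bar\psi(t)-\gamma^qz(t), \tag{4}$$
where $z(t)$ is extended by zeros outside layer $k$. Together with Lemma 1, this gives all the claims. We define $\psi(0)$ by (4).

**Weights between units.** Let $\omega_0=\omega_1=1$ and $\omega_2=\gamma$. Let $E$ be the symmetric matrix on the units whose block in row-layer $k+1$ and column-layer $k$ is $\omega_kP_k$, and whose diagonal blocks are zero. This is the restriction of $N$ to the units.

**Weights between units and clocks.** For a unit $i$ in layer $j$ with bias $d_i$, put
$$\tau_i(t)=Hv_j(t+1)-\mathbb 1\{t\equiv j-1\}\,d_iv_j(t),\qquad f_i(t)=\tau_i(t)-\sum_{i'}E_{ii'}\bar\psi_{i'}(t).$$
The sequence $f_i$ is $\gamma$-periodic. For each clock $l$, set
$$N_{il}=N_{li}=C_{il}:=\frac{f_i(l)-f_i(l+1)}{1-\gamma}\in R .$$
Then
$$(N\bar\psi(t))_i=\tau_i(t),\qquad C_{ij}=0. \tag{5}$$
The first identity follows from (3). For the second, $\tau_i(j)=\tau_i(j+1)=\gamma H$. Also, row $i$ of $E$ involves only layers $j\pm1$, whose baselines do not change between times $j$ and $j+1$. Hence $f_i(j)=f_i(j+1)$.

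**Weights between clocks.** Let $S(t)=v_0(t)+v_1(t)+v_2(t)$, and put
$$\delta_l=\gamma-\sum_iC_{il}\bar\psi_i(l),$$
where the sum is over all units. Choose an integer $K$ with $K(1-\gamma)\ge1+|\delta_l|+H\sum_i|C_{il}|$ for every $l$. Set
$$N_{ll'}=K\quad(l\ne l'),\qquad N_{ll}=K-KS(l)+\delta_l .$$
This completes the symmetric matrix $N$.

**Induction.** Assume (4) at time $t=3q+k<t^*$. We check each kind of coordinate.

1. *Unit $i$ in layer $k+1$.* Its value, and its baseline at times $t$ and $t+1$, all equal $H\gamma^q\omega_k$. By (5),
$$(N\psi(t))_i=\gamma^q\omega_k\big(H-d_i-(P_kz(t))_i\big).$$
The minimum in (2) is therefore $\gamma^q\omega_k(H-z_i(t+1))$. This agrees with (4), since $\gamma^q\omega_k=\gamma^{\lfloor(t+1)/3\rfloor}$.

2. *Unit $i$ in layer $k$.* There are no weights inside a layer, so $(N\psi(t))_i=\tau_i(t)=\gamma^{q+1}H$. By (1), its current value is at least $\gamma^q(1-\gamma^2)H=\gamma^{q+1}H$. It therefore moves to its new baseline.

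3. *Unit $i$ in layer $k-1$.* Its value and its next baseline both equal $\tau_i(t)$. By (1),
$$(N\psi(t))_i=\tau_i(t)-\gamma^q\omega_{k-1}(P_{k-1}^\top z(t))_i\ge\tau_i(t),$$
so it stays in place.

4. *Clock $l$.* We have
$$(N\psi(t))_l=K\gamma^q\big(S(k)-S(l)v_l(k)\big)+\delta_lv_l(t)+\sum_iC_{il}\psi_i(t).$$
If $l=k$, the first term vanishes. By (5), the last sum gives weight zero to layer $k$, so it equals $\gamma^q\sum_iC_{ik}\bar\psi_i(k)$. The total is $\gamma^{q+1}$, as required.
If $l>k$, the bracket is $S(k)-S(l)\ge1-\gamma$. If $l<k$, it is $S(k)-\gamma S(l)\ge S(2)-3\gamma=1-\gamma$. In both cases, the choice of $K$ makes the total at least $\gamma^q\ge v_l(t)$, so the clock stays in place.

Thus (4) holds at time $t+1$. ∎

### A.3 Integer weights

The *push process* of an $m\times m$ matrix $M$, started at $\sigma(0)$, is
$$u(t)=(-\sigma(t))_+,\qquad\sigma(t+1)=\sigma(t)+Mu(t),\qquad U(t)=\sum_{t'<t}u(t').$$
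It *stops* if some $u(t)$ is zero.

A *test* consists of a symmetric integer matrix $M$, a coordinate $a$, a vector $\sigma(0)$ and a level $\lambda>0$ over $\mathbb Q(\sqrt5)$, and an integer $Y$. Its *firing time* $t^*$ is the first $t$ with $U_a(t)\ge\lambda$, or $\infty$ if there is none. We require that:

- $U_a(t^*)>\lambda$ if $t^*$ is finite;
- $Y$ bounds $\lambda$ and all entries of $|\sigma(0)|$ and of $U(t)$, for all finite $t\le t^*$.

**Lemma 3.** *From $w$ one can compute a test, with $M$ and $a$ independent of $w$, that fires if and only if $w\in W$. If $w\notin W$, its push process never stops.*

*Proof.* Write the matrix of Lemma 2 as $N=N'+\gamma N''$ with integer matrices $N'$ and $N''$. Both are symmetric, because this representation is unique. Let
$$\Phi=\begin{pmatrix}0&1\\1&-1\end{pmatrix},\qquad e=\begin{pmatrix}1\\\gamma\end{pmatrix},\qquad\hat N=N'\otimes I+N''\otimes\Phi .$$
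Then $\hat N$ is a symmetric integer matrix. Since $\Phi e=\gamma e$, we have $\hat N(\psi\otimes e)=(N\psi)\otimes e$. Both entries of $e$ are positive, so $\hat\psi(t)=\psi(t)\otimes e$ obeys (2) with the matrix $\hat N$.

Put $M=I-\hat N$ and $\sigma(t)=-M\hat\psi(t)$. Then $\hat\psi(t)-\hat\psi(t+1)=(-\sigma(t))_+$. Hence $\sigma$ is a push process, and $U(t)=\hat\psi(0)-\hat\psi(t)$.

Let $a$ be the first copy of the alarm, and let $\lambda=\psi_a(0)$. Take $Y\ge2H$ large enough to bound $|\sigma(0)|$. The claims now follow from Lemma 2. ∎

### A.4 Setting the initial scores

In A.4 and A.5, features are scalar, $\theta=1$ and $|b|\le1/8$. Edges are undirected and users are ordinary unless stated otherwise.

A *pendant clique* at user $i$ consists of $r\in\{3,4\}$ new users who share a feature $x$ and are joined only to each other and to $i$. Its *load* is $\mu=rx/\sqrt{r+1}$, which is its initial contribution to $s_i$. Until they move, its users all have score
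$$\mu+\xi_i+b\sqrt{r+1}.$$
Their budget is 1 if $r=3$, and less than 1 if $r=4$. With rational $x$, a triangle can have any rational load, and a 4-clique can have any load in $\sqrt5\,\mathbb Q$.

Suppose $i$ has feature 0, and her existing in-neighbors have rational initial positions. Let $k$ be a positive integer with $36k^2\ge n_i+3k+20$. To *equip* $i$ with parameter $k$, attach the following pendant cliques:

- $k$ *helper* triangles, each of load $-1/2$;
- *anchor* cliques, at least two of each size, that bring $n_i$ to exactly $36k^2$.

The anchors exist because every integer from 20 on has the form $3p+4p'$ with $p,p'\ge2$. After this, $B_i=1/(3k)$.

**Lemma 4.** *For any target $s^\circ\in\mathbb Q(\sqrt5)$ with $s^\circ\le1/4$, the anchors can be given rational features so that the following hold for all $|b|\le1/8$. The anchors never move, the helpers move only in round 1, and $i$ does not move in round 1. After round 1, $s_i$ equals $s^\circ$ plus the moves of her other in-neighbors.*

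*Proof.* Choose anchor loads, each of absolute value at least 2, so that initially
$$s_i=s^\circ-\tfrac32k+6kb. \tag{6}$$
This is possible because there are at least two anchors of each size. At all times $|\xi_i|<1/3$, and $|b|\sqrt5<1/3$. An anchor's score therefore exceeds 1 in absolute value, so anchors never move.

By (6), initially $s_i\le-1/2$. An ordinary user cannot afford this move, and a contrarian does not want to move. Each of the $3k$ helpers moves by $\frac12-2b\in[\frac14,\frac34]$, which cancels the last two terms of (6). The helpers then have score $1-4b\ge1/2$. User $i$ can lower this by less than $1/3$, so they never move again. ∎

### A.5 The graph

Fix a test. In this section put $N=I-M$, and choose an integer $g\ge1$ that bounds all $|N_{ij}|$.

**Members.** There are two *sides*. For each coordinate $i$ of the test, each side has a group of $2g$ *members of class $i$*, numbered modulo $2g$.

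- Split every group into two halves. On each side, join all members of first halves to all members of second halves.
- Join member $p$ of class $i$ on side 1 to member $p'$ of class $j$ on side 2 if $(p+p')\bmod 2g<g-N_{ij}$.

Since $N$ is symmetric, every member of class $i$ has exactly $2g-N_{ij}$ neighbors of class $j$.

**Contrarians.** In the undirected version, each side has one contrarian, who is joined to all its members. In the directed version, a single contrarian is joined to all of side 1 and has one-way edges to all of side 2. In both versions, each member has one contrarian in-neighbor, and each contrarian has $2g$ in-neighbors of each class.

**Sentinels and stoppers.** Join three *sentinels* $o_0,o_+,o_-$ to one member of class $a$. Add two *stoppers*, each joined to $o_0$ and to every contrarian.

All users introduced so far have feature 0. Equip all of them except $o_\pm$ with a common parameter $k$, and write $B=1/(3k)$.

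**Audiences.** Take a large $k'\ge\max(k,10)$, and write $\beta=1/(3k')$. Let $F$ be the largest integer with $36k'^2\ge2+3F+3k'+20$. Attach to $o_\pm$ an *audience* of $F$ pendant triangles, each of load $-1\pm\beta/10$. Then equip $o_\pm$ with parameter $k'$. Each of these two sentinels has budget $\beta$ and at most 22 anchor users.

The audiences have $\Theta(k'^2)$ users, while the rest of the graph has $O(k')$ users as $k'$ grows. Choose $k'$ so that the audiences contain at least $(1-\varepsilon)n$ users. The graph depends only on $M$, $a$ and $\varepsilon$. For fixed $\varepsilon$, its size is polynomial in $m$ and $g$.

**Targets.** Let $\eta=\beta/(40gmY)$, and apply Lemma 4 with the following targets.

| User | Target score |
|---|---|
| member of class $i$ | $\eta\sigma_i(0)$ |
| contrarian | $0$ |
| sentinel $o$ | $-B_o-\eta\lambda$ |
| stopper | $-3B/2$ |

Define $\xi^*=0$ if $t^*=\infty$. Otherwise define
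$$\xi^*=\beta-\eta(U_a(t^*)-\lambda)\in(0.9\beta,\beta).$$

**Lemma 5.** *For every $|b|\le1/8$:*

*(i) If $t^*=\infty$, then $o_0$ is always rejected, and the dynamics stop if and only if the push process does.*

*(ii) If $t^*<\infty$, then the dynamics stop with $o_0$ accepted.*

*(iii) The audience of $o_\pm$ is accepted from some round on if $2b+\xi^*>\mp\beta/10$, and is always rejected otherwise. In the first case, it moves in round 1 if $2b>\mp\beta/10$, and in round $2t^*+2$ otherwise.*

*Proof.* **Round 1.** The audience of $o_\pm$ has budget 1 and score $-1\pm\beta/10+2b<-1/2$. It therefore moves in round 1 exactly when $2b>\mp\beta/10$. If it does, its sentinel's score becomes positive. That sentinel has only ordinary neighbors, so she never moves and has no effect on the members. If it does not, it cannot move before its sentinel does.

Call a sentinel *waiting* unless her audience moved in round 1. By Lemma 4, after round 1 all members, contrarians, stoppers and waiting sentinels have their target scores.

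**Simulation.** Let $t<t^*$. Suppose that after round $2t+1$:

- each member of class $i$ has score $\eta\sigma_i(t)$ and has moved $\eta U_i(t)$ in total;
- each contrarian has score 0 and has moved down by $2g\eta\sum_jU_j(t)$ in total;
- no sentinel or stopper has moved.

This holds for $t=0$. A waiting sentinel has score $-B_o+\eta(U_a(t)-\lambda)<-B_o$, so she cannot move in round $2t+2$. A stopper's score is at most $-3B/2$ until $o_0$ moves, so the stoppers cannot move in rounds $2t+2$ and $2t+3$.

In round $2t+2$, each member of class $i$ moves by $\eta u_i(t)$, and the contrarians stay. All members then have nonnegative scores, and each contrarian has score $2g\eta\sum_ju_j(t)$. In round $2t+3$, the members stay and the contrarians move down by this amount. These moves are affordable: up to step $t^*$, a member moves at most $\eta Y\le\beta/40$, and a contrarian at most $2gm\eta Y=\beta/20$.

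Together, these moves change the score of a member of class $i$ by
$$\eta\Big(u_i+\sum_j(2g-N_{ij})u_j-2g\sum_ju_j\Big)=\eta(Mu)_i,\qquad u=u(t).$$
If $t+1<t^*$, no sentinel can move in round $2t+3$ either, and the induction continues. This proves (i).

**Firing.** Suppose $t^*<\infty$. After round $2t^*$, a waiting sentinel has score $-B_o+\eta(U_a(t^*)-\lambda)$, which lies in $(-B_o,-0.9B_o)$. She moves in round $2t^*+1$ and remains accepted. For $o_\pm$, this move has size $\xi^*$.

After that round, the contrarians have score 0 and have moved by at most $B/10$ between them. Each stopper therefore has a score in $(-0.7B,-B/2)$. In round $2t^*+2$, both stoppers move while the contrarians stay. Each contrarian's score now exceeds her entire budget $B$. All her in-neighbors are ordinary, so she can never move again. Hence the dynamics stop, which proves (ii).

Finally, consider the audience of a waiting sentinel $o_\pm$. Its score stays at $-1\pm\beta/10+2b$, except that it rises by $\xi^*$ in round $2t^*+1$ if $t^*$ is finite. It moves exactly when this score exceeds $-1$, and then remains accepted. Together with the analysis of round 1, this proves (iii). ∎

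**Proof of Theorem 2.** Apply the construction to the tests of Lemma 3. Part (a) follows from Lemma 5(i) and (ii). For part (b), take $b=-\beta/4$ and apply Lemma 5(iii) to both audiences. ∎

## Appendix B: Additional analytic results

### B.1 Learning (Theorem 4)

Label the audience of $o_+$ by $+1$ and the audience of $o_-$ by $-1$. Label the remaining users arbitrarily.

Under any classifier, the users of one audience share a prediction. This prediction changes at most once, because their scores never decrease. Call a classifier *good* if it is eventually correct on both audiences. A good classifier eventually has accuracy at least $1-\varepsilon$. Any other classifier eventually has accuracy at most $1-(1-\varepsilon)/2<1/2+\varepsilon$.

We now identify the good classifiers, after normalizing $\theta\in\{-1,0,1\}$.

- **$\theta=0$.** Both audiences receive the same prediction, so the classifier is not good.

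- **$\theta=-1$.** All loads change sign. If the negative audience is never accepted, then $1+\beta/10+2b\le-1$, so $b<-1$. The audience and helpers of $o_+$ then have scores below $-1$, and cannot move before she does. By (6), with the signs of the features reversed, her initial score is at most $1+\frac32k'-6k'\le-44$. She has at most 23 other neighbors, and each can move by less than 1. So she never moves, and the positive audience is always rejected. The classifier is not good.

- **$\theta=1$ and $|b|>1/8$.** If $b>1/8$, both audiences are accepted after round 1. If $b<-1/8$, their scores stay below $-1+\beta/10-1/4+\beta<-1$, so both are always rejected. The classifier is not good.

- **$\theta=1$ and $|b|\le1/8$.** By Lemma 5(iii), the classifier is good exactly when
$$-\beta/10<2b+\xi^*\le\beta/10. \tag{7}$$

Condition (7) defines an interval of positive length inside $[-1/8,1/8]$, which proves (a).

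If $w\notin W$, then (7) gives $2b>-0.1\beta$. If $w\in W$, it gives $2b<-0.8\beta$. An algorithm as in (b) would always output a good classifier, and comparing its $2b/\theta$ with $-\beta/2$ would decide $W$. This proves (b). ∎

### B.2 Bounded precision (Theorem 3)

Take a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Assume that it accepts only with its head on a blank first cell.

Use as indices all triples $i=(\text{cell},\text{state},\text{symbol})$ with a non-halting state, together with the accepting triple $a$. Encode a configuration by the vector
$$c_i=1-\mathbb 1\{\text{the head is on that cell in that state}\}-\mathbb 1\{\text{that cell holds that symbol}\}.$$
Its entries lie in $\{-1,0,1\}$. Exactly one entry is $-1$, except in a rejecting configuration, where none is.

If $c_i=-1$ and $i\ne a$, the next step changes $c$ by a vector that depends only on $i$ and has entries in $[-2,2]$. Let this vector be column $i$ of an integer matrix $A$. Use a zero column for $a$, and for any triple that would take the head outside the allotted space. Put $\kappa_i=5-A_{ii}$ and
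$$M=\begin{pmatrix}7I&A-7I\\A^\top-7I&7I-A-A^\top\end{pmatrix},$$
which is a symmetric integer matrix.

Consider the push process in the state $\sigma=(c,\kappa-c)$. All entries of the second block are at least 2. If $c_i=-1$, the next state is
$$\big(c+7e_i,\ \kappa-c+A^\top e_i-7e_i\big).$$
Its only negative entry is entry $i$ of the second block, which equals $-1$. The state after that is
$$\big(c+Ae_i,\ \kappa-(c+Ae_i)\big).$$
So two steps of the process simulate one step of the machine.

Start from the initial configuration. Use coordinate $a$ of the first block and the level $\lambda=1/2$. Let $Y$ be 10 plus twice the number of configurations. This is a test, and it fires exactly when the machine accepts. If the machine rejects, the push process stops.

Apply the construction of A.5 with $\varepsilon=1/2$ and $b=0$. It takes polynomial time, because $M$ has polynomial size and bounded entries, and $Y$ has polynomial bit length. By Lemma 5, the dynamics always stop, and $o_0$ ends up accepted exactly when the machine accepts.

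It remains to check precision. Anchors never move. All other users have integer $\sqrt{n_i}$, and their initial scores are rationals with a common denominator of polynomial bit length. Each move is the negative of a current score, so this denominator is preserved. No feature changes by 2 or more in total. Hence all features have polynomial bit length in every round. ∎
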